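# Passive Stiffness Limits of a Bidirectional Propeller under Bounded Motor Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bounded motor inputs, a bidirectional propeller cannot reproduce a thrust that crosses zero with nonzero slope. Impedance control needs less than exact tracking: it needs a prescribed static stiffness and a passive interaction port. This work determines when the two are compatible for a mass driven by one ideal signed-quadratic propeller, whose thrust vanishes at the unloaded equilibrium. Let $\bar u$ and $\bar f$ be symmetric bounds on the normalized motor torque and external force. For an undamped mass, no causal controller is passive with a stiffness above $\kappa\bar u^2/\bar f$, where $\kappa\approx1.2887$ solves an explicit two-variable problem. The constant is sharp: an explicit controller passively renders every smaller stiffness on a sufficiently small load range. If the motor voltage is bounded instead, and the inductance is nonzero, no positive stiffness can be rendered passively without physical damping. With a small viscous damping $b$ and a fixed, sufficiently small load range, the passive stiffness limit is of exact order $b^{2/3}$.

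## I. Introduction

Impedance control makes a robot respond to contact as a chosen mechanical system would [1]. Its usual stability certificate is passivity, which prevents the environment from drawing an unlimited amount of energy from the robot [2], [3]. A basic question about any actuator is therefore how stiff a spring it can render passively.

The answer is known for several devices. A virtual spring of stiffness $K$, sampled with period $T$, requires physical damping $b>KT/2$ [4]. Position quantization gives a second bound involving Coulomb friction [5], [6]. A series elastic actuator under cascaded control cannot passively exceed its physical stiffness [7], [8]. Prediction [9] and energy monitoring [10] are used to compensate for energy leaks of this kind.

Omnidirectional aerial robots generate interaction forces with bidirectional propellers [11], [12], which have a different limitation. Ali, Gabellieri, and Franchi [13] proved that a thrust reversal with nonzero slope requires unbounded torque, current, and voltage. They observed that impedance and admittance controllers request such reversals, and proposed flattening the reference. Franchi and Mizzoni [14] bounded the resulting thrust error from below and determined when redundant propellers remove the singularity.

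These results concern tracking and do not address the energy exchanged with the environment. In contact, the environment decides when the thrust must reverse. A late reversal injects energy, but the controller might recover it by dissipating at other times. A tracking obstruction alone therefore neither proves nor excludes passivity.

This work asks how stiff a passive spring a reversing propeller can render, over all causal controllers. To our knowledge, this question has not been studied. The contributions are as follows:

- For an undamped mass under a torque bound, we prove the stiffness limit $\kappa\bar u^2/\bar f$ and show that it is sharp as the load range tends to zero; see Theorem 1.
- We construct a rotor-speed reference from position and velocity that is exactly reproducible and passive for every admissible external force; see (8), (11), and Lemma 4.
- Under a voltage bound, we prove that the limit is zero without damping, and of order $b^{2/3}$ for small damping $b$ on a fixed small load range; see Theorem 2.

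## II. System Model and Passive Stiffness

*1) Interaction channel:* Let $\phi(s):=s|s|$, and let $\operatorname{sat}_c$ denote saturation to $[-c,c]$. We repeatedly use

$$\phi(s+d)-\phi(s)\ge d^2/2\qquad(d\ge0).\tag{1}$$

In rotor-speed coordinates, the interaction channel of [13] is

$$\dot x=v,\qquad \dot v=f-\phi(\omega),\qquad \dot\omega=u-k\phi(\omega).\tag{2}$$

Here $x$ is the position of the mass, $f$ is the external force per unit mass, and $k\ge0$ is the rotor drag coefficient. The speed $\omega$ is scaled and oriented so that $\phi(\omega)$ is the restoring thrust per unit mass. Admissible inputs are measurable, with $|u|\le\bar u$ and $|f|\le\bar f$.

*2) Controllers, stiffness, and passivity:* A *controller* is a nonempty set of plant trajectories on $[0,\infty)$, with admissible inputs and zero initial state. It must be causal: any of its trajectories, cut at any time, can be continued within the set under any admissible future force. This covers dynamic and discontinuous feedback, force feedback, and energy tanks.

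A controller *has stiffness $K>0$ on the load range $f_0\in(0,\bar f]$* if, whenever $f$ eventually equals a constant $g$ with $|g|\le f_0$, the plant state converges to the equilibrium with $x=g/K$. No transient behavior is prescribed. A controller is *passive* if there is $E_0\ge0$ such that

$$E(T):=\int_0^Tfv\,dt\ge-E_0$$

for all its trajectories and all $T$. Let $K^*(f_0)$ be the supremum of the stiffnesses of passive controllers on the load range $f_0$, with $\sup\emptyset:=0$.

Scaling time by $\sqrt{\bar f}/\bar u$ and rotor speed by $\sqrt{\bar f}$ reduces (2) to $\bar u=\bar f=1$, and replaces $K$ by $K\bar f/\bar u^2$.

*3) Single-stroke model:* A time-optimal rest-to-rest stroke with unit length and unit acceleration has velocity $\Lambda(t):=\min\{t,2-t\}$ on $[0,2]$. Suppose that the rotor speed meanwhile goes from $-P$ to $Q$ with $|\dot\omega|\le1$. The propeller then absorbs at most the work

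$$W(P,Q):=\int_0^2\phi\big(\min\{t-P,\;Q+2-t\}\big)\Lambda(t)\,dt.$$

A linear spring with the same end forces has stiffness $N:=\phi(P)+\phi(Q)$ and stores $(\phi(Q)-\phi(P))/2$. With $H:=2W+2\phi(P)$, the absorbed work $W$ exceeds the stored energy by $(H-N)/2$. Define

$$\kappa:=\inf\{N(P,Q):\ N\ge0,\ H\le N\}.\tag{3}$$

## III. Passive Stiffness under Bounded Torque

We first locate the critical stroke. The next two lemmas turn it into an energy-extracting cycle, and the fourth provides the matching controller.

**Lemma 1 (Critical stroke).** *The infimum (3) is attained at a point $(p,q)$ with $H=N=\kappa$, and*

$$0.45<p<0.53,\qquad0.97<q<1.05,\qquad1.22<\kappa<1.291.$$

*For each $K'\in(0,\kappa)$ there is $\gamma(K')>0$ such that $H-N\ge2\gamma(K')$ whenever $0\le N\le K'$.*

*Proof.* Write

$$H=2\int_0^2\min\{\phi(t-P)+\phi(P),\ N+\phi(Q+2-t)-\phi(Q)\}\,\Lambda\,dt.$$

For $0\le N\le1$, (1) gives

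$$H\ge\int_0^2\min\{t^2,\,2N+(2-t)^2\}\Lambda\,dt=\tfrac76-\tfrac23\big(1-\tfrac N2\big)^3\ge N+\tfrac1{12}.$$

If $N\ge1$ and $P\notin(0,1)$, both entries of the minimum are at least $\min\{t^2,1\}$, so $H\ge3/2$. For $N\le1.3$, it therefore remains to examine the compact set $\mathcal R:=\{0\le P\le1,\ 1\le N\le1.3\}$.

For $0\le P\le1$ and $0\le Q\le S:=2-P$, integration gives $H=h(P)-C(P,Q)$, where

$$h(P)=\tfrac43+(2P-1)^2-\tfrac13P^4,\qquad C(P,Q)=\tfrac1{12}(S+Q)(S-Q)^3.\tag{4}$$

For $Q\ge S$ the same formula holds with $C=0$. For $0\le Q\le S$,

$$C_P=-\tfrac16(S-Q)^2(2S+Q),\quad C_Q=-\tfrac16(S-Q)^2(S+2Q),\quad C_{QQ}=Q(S-Q).\tag{5}$$

At $(0.5,1.02)$ we have $H<1.29<N=1.2904$. Hence the infimum is attained at an interior point $(p,q)$ of $\mathcal R$. There $H=N$, since otherwise $q$ could be decreased. Compactness of $\mathcal R$ and the bounds outside it give $\gamma(K')$.

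The derivative $h'$ increases on $[0,1]$, and $h'(0.53)>0$. On $\mathcal R$ we thus have $H\ge h(0.7)-C(0.7,0.6)>1.35$ for $0.7\le P\le0.8$. Similarly, $H\ge h(0.8)-C(0.8,0)>1.38$ for $P\ge0.8$. Therefore $p<0.7<q$.

At the minimizer, $\nabla H$ is parallel to $\nabla N=2(p,q)$, so

$$h'(p)=C_P-(p/q)C_Q\in[C_P,0].\tag{6}$$

This yields $p<0.53$, hence $q>0.84$, and also $8p\ge4-|C_P|$. From $p+q\ge1$ and $q<1.15$ we get $|C_P|<0.86$, so $p>0.39$. Then $(p+q)^2=\kappa+2pq$ gives $p+q>1.28$. This improves the estimate to $|C_P|<0.38$, so $p>0.45$ and $q<1.05$. Finally, $\kappa=h(p)-C(p,q)>1.307-0.081=1.226$, which gives $q>0.97$. ∎

Solving $H=N$ and (6) numerically gives $(p,q)\approx(0.512,1.013)$ and $\kappa\approx1.2887$. The proofs use only the bounds of Lemma 1.

The next lemma is a cycle argument of the kind used in dissipativity theory [3]. Set

$$U(x):=\int_0^x\operatorname{sat}_{f_0}(K\xi)\,d\xi,\qquad D(t):=E(t)-U(x(t)).$$

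**Lemma 2 (Energy-extracting cycles).** *Let a controller have stiffness $K$ on the load range $f_0$. Let $\delta>0$, and let $\mathcal V$ be a bounded neighborhood of the equilibrium for some load $|g|\le f_0$. Suppose that every trajectory, whenever it is in $\mathcal V$, has a continuation along which $D$ decreases by at least $\delta$. Then the controller is not passive.*

*Proof.* It suffices to return to $\mathcal V$, from any time $T$, while increasing $D$ by less than $\delta/2$. Repeating the two maneuvers then makes $D$, and hence $E$, arbitrarily negative at visits to $\mathcal V$.

Under a constant force $g'$, the quantity $D+U(x)-g'x$ is constant. First hold $g'=U'(x(T))$. This cannot increase $D$, because $x(T)$ minimizes the convex function $U(x)-g'x$.

Next move the load from $g'$ to $g$ in $m$ equal steps. Before each step, wait until $Kx$ is within $f_0/m$ of the current load. For the new load $g''$, the function $U(x)-g''x$ then exceeds its minimum by at most $(3f_0/m)^2/(2K)$. Thus $D$ increases by at most $9f_0^2/(2Km)$ in total. Choose $m$ large, and hold the last load until the state enters $\mathcal V$. ∎

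One stroke does not give the sharp bound, since the controller may absorb extra work by overshooting the final rotor speed. We therefore chain growing strokes, so that each overshoot penalizes the next stroke. Let $\lambda:=q/p$, $t_0:=0$, and $t_{j+1}:=t_j+2\lambda^j$. Define a motion $x^*$ by $x^*(0):=-p^2/\kappa$ and

$$\dot x^*(t_j+\lambda^jt):=(-\lambda)^j\Lambda(t),\qquad0\le t\le2.$$

Then $|\ddot x^*|=1$ and $\kappa x^*(t_j)=(-1)^{j+1}\lambda^{2j}p^2$.

**Lemma 3 (Growing strokes).** *For each $K>\kappa$ there are $n$ and $\delta>0$ such that every 1-Lipschitz function $\omega$ with $\phi(\omega(0))=Kx^*(0)$ satisfies*

$$\min_{j\le n}\int_0^{t_j}\big(\phi(\omega)-Kx^*\big)\dot x^*\,dt\le-\delta.$$

*Proof.* Otherwise, the Arzelà–Ascoli theorem gives such an $\omega$ on $[0,\infty)$ for which all these integrals are nonnegative. Since $|x^*(t_j)|\ge|x^*(0)|$, also

$$c_j:=\lambda^{-4j}\int_0^{t_j}\big(\phi(\omega)-\kappa x^*\big)\dot x^*\,dt\ge0.$$

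Define $e_j$ by $\omega(t_j)=(-1)^{j+1}\lambda^j(p+e_j)$. Then $c_0=0$ and $e_0>0$. Rescale the $j$th stroke and use $W(p,q)=(q^2-p^2)/2$ to obtain

$$\lambda^4c_{j+1}\le c_j+W(p+e_j,Q)-W(p,q),\qquad Q:=q+\lambda e_{j+1}.\tag{7}$$

Let $\beta:=-C_Q(p,q)/2>0$. Lemma 1 gives

$$\lambda>1.8,\qquad\beta\lambda<0.24,\qquad C(p,q)/2<0.022,\qquad C(p,0)/2>0.19.$$

We prove by induction that $c_j\le0.1$ and $d_j:=\beta\lambda^{-3}e_j-c_j\ge1.25^jd_0>0$.

These hypotheses imply $e_j>0$. Since $W$ is nonincreasing in $P$ and nondecreasing in $Q$, (4) and (7) give $\lambda^4c_{j+1}\le0.122$. Thus $c_{j+1}\le0.1$. If $Q\le0$, they would give $\lambda^4c_{j+1}\le0.122-0.19<0$. Hence $Q>0$.

For $P\ge p$ and $Q>0$, the minimum defining $W$ equals $t-P$ on $[0,1.2]$. Moreover,

$$\int_0^{1.2}2|t-P|\,\Lambda(t)\,dt>0.3\qquad\text{for every }P,$$

because this integral is smallest at the median $P=\sqrt{0.68}$, where it equals $0.313\ldots$. Therefore $W(p+e_j,Q)\le W(p,Q)-0.3e_j$.

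By (5), $W(p,\cdot)$ is concave on $[0,\infty)$, so $W(p,Q)\le W(p,q)+\beta\lambda e_{j+1}$. Substituting both bounds in (7) gives

$$\lambda^4d_{j+1}\ge0.3e_j-c_j=\frac{0.3\lambda^3}{\beta}(d_j+c_j)-c_j\ge1.25\,\lambda^4d_j.$$

This completes the induction and shows that $e_j\to\infty$. However, the Lipschitz bound requires $q+\lambda e_{j+1}\le2-p-e_j$, a contradiction. ∎

We now construct the reference. Let $F_0$ be a nonzero, odd, nondecreasing, bounded, $K$-Lipschitz spring law. Set $\sigma:=\phi^{-1}\circ F_0$, $w:=\sup\sigma$, and $U_0(x):=\int_0^xF_0$. We measure its departure from linearity by

$$\Delta:=\sup_{x\in\mathbb R,\ \ell>0}\ \frac1{\ell^2}\Big(\int_x^{x+\ell}F_0-\frac\ell2\big(F_0(x)+F_0(x+\ell)\big)\Big).$$

For an acceleration bound $a>0$ and a slew rate $\rho>0$, define

$$y:=x+\frac{v|v|}{2a},\qquad r:=\sigma(y)+\frac\rho av,\qquad\dot z\in\rho\operatorname{Sign}(r-z),\quad z(0)=0,\tag{8}$$

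where $\operatorname{Sign}(0)=[-1,1]$. The variable $y$ is the stopping point under full braking, familiar from time-optimal control. Thus $z$ follows, at a limited rate, the rotor speed needed at the stopping point plus the largest lead that can be removed before stopping.

**Lemma 4 (Work of the stopping-point reference).** *Let $x(0)=v(0)=0$ and $|\dot v|\le a$, and let $z$ solve (8). Assume either*

- *(i) $aK/\rho^2\le1$ and $\Omega=w$; or*
- *(ii) $aK/\rho^2\le K'<\kappa$, $a\Delta/\rho^2\le\gamma(K')$, and $\Omega=4w$.*

*Then $\int_0^T\phi(\operatorname{sat}_\Omega z)\,v\,dt\ge U_0(x(T))$ whenever $v(T)=0$.*

*Proof.* Dividing $x$ by $a$ and $z$ by $\rho$, we may take $a=\rho=1$. By (1),

$$|\sigma(x_2)-\sigma(x_1)|\le\sqrt{2K|x_2-x_1|}\le2\sqrt{|x_2-x_1|}.\tag{9}$$

Since $\dot y=v+|v|\dot v$, the stopping point is nondecreasing while $v\ge0$ and nonincreasing while $v\le0$.

*Step 1: $z=r$ whenever $v=0$.* Suppose that $v(T)\le0$ and $z(T)<r(T)$ at some time $T$. Let $s<T$ be the last time at which $z=r$. On $(s,T]$ we have $r(t)>z(t)=r(s)+t-s$.

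The function $r(t)-t$ cannot increase while $v\le0$, so $v$ is positive at times arbitrarily close to $s$ from above. Hence $v(s)\ge0$, and $v(T')=0$ for some $T'\in(s,T]$. Put $2\tau:=v(s)+T'-s$. Integrating $v(t)\le\min\{v(s)+t-s,\ T'-t\}$ gives $y(T')\le y(s)+\tau^2$. By (9),

$$r(T')\le\sigma(y(s))+2\tau=z(T'),$$

a contradiction. Thus $z\ge r$ when $v\le0$, and by symmetry $z\le r$ when $v\ge0$.

*Step 2: monotone motions.* By symmetry and summation, it suffices to treat a maximal interval $(T_1,T_2)$ on which $v>0$. We must show that the work on it is at least the increase of $U_0$.

The compact set $\mathcal T_c:=\{t\in[T_1,T_2]:z(t)=r(t)\}$ contains both endpoints. For $t\in(T_1,T_2)$, let $s$ be its last element not exceeding $t$. Then

$$z(t)=\sigma(y(s))+\theta',\qquad\theta':=v(s)+t-s.\tag{10}$$

The acceleration bound gives $x(t)\le y(s)+\theta'^2/2$. In case (i), (9) yields $z(t)\ge\sigma(x(t))$. Hence $\phi(\operatorname{sat}_wz)\ge F_0(x)$, which proves this case.

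*Step 3: comparison with time-optimal strokes.* In case (ii), let $Y:=y(\mathcal T_c)$. This is a compact subset of $[x(T_1),x(T_2)]$ containing both endpoints. Since $y$ is nondecreasing and $y(t)>x(t)$, every element of $Y$ not exceeding $x(t)$ is at most $y(s)$. In particular, $\phi(\operatorname{sat}_\Omega z(t))\ge F_0(x(t))$ whenever $x(t)\in Y$.

Otherwise $x(t)$ lies in a gap $(y_-,y_+)$ of $Y$, of length $\tau^2$. Let $\xi$ be the stroke from $y_-$ to $y_+$ with $\dot\xi(\theta)=\tau\Lambda(\theta/\tau)$, and choose $\theta\in(0,2\tau)$ with $\xi(\theta)=x(t)$. We claim that

$$z(t)\ge\mu(\theta):=\min\{\sigma(y_-)+\theta,\ \sigma(y_+)+2\tau-\theta\}.$$

If $y(s)\ge y_+$, then $v(s)\ge\sqrt{2(y_+-x(t))}\ge\min\{\theta,2\tau-\theta\}$, and (10) proves the claim.

In the remaining case $y(s)=y_-$. Then $y(t)\le y_+$, because $y_+$ is attained at an element of $\mathcal T_c$ later than $t$. Build a motion $\zeta$ that accelerates from rest at unit rate to the state $(x(s),v(s))$, copies $x$ on $[s,t]$, and then brakes at unit rate to rest. It satisfies

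$$\zeta(0)\le y_-,\qquad\zeta\le y_+,\qquad\zeta(\theta')=x(t).$$

On $[0,\tau]$, the difference $\zeta-\xi$ is concave, with nonpositive initial value and zero initial slope. On $[\tau,2\tau]$ it is convex, with nonpositive end values. Hence $\zeta\le\xi$ on $[0,2\tau]$. This forces $\theta'\ge\theta$ and proves the claim.

*Step 4: work on a gap.* If $\tau\le3w$, then $|\mu|\le4w$. Apply Lemma 1 with $P=-\sigma(y_-)/\tau$ and $Q=\sigma(y_+)/\tau$, for which $0\le N\le K'$. The work on the gap is at least

$$\tau^4W(P,Q)\ge\frac{\tau^2}2\big(F_0(y_-)+F_0(y_+)\big)+\gamma(K')\tau^4\ge\int_{y_-}^{y_+}F_0.$$

If $\tau>3w$, then $\operatorname{sat}_\Omega\mu(\theta)\ge w\,(3\Lambda(\theta/\tau)-1)$. The work is at least

$$\tau^2w^2\int_0^2\phi(3\Lambda-1)\Lambda\,dt=\tfrac{79}{54}\tau^2w^2\ge\int_{y_-}^{y_+}F_0.$$

Adding the gaps and the integral over $Y$ completes the proof. ∎

**Theorem 1 (Passive stiffness under bounded torque).** *For system (2), the following statements hold.*

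1. ***Upper limit.*** *For every $f_0\in(0,\bar f]$, $K^*(f_0)\le\kappa\bar u^2/\bar f$.*
2. ***Prescribed load range.*** *If also $kf_0<\bar u$, then $K^*(f_0)\ge(\bar u-kf_0)^2/(\bar f+f_0)$.*
3. ***Sharpness.*** *Every $K\in(0,\kappa\bar u^2/\bar f)$ is the stiffness of a passive controller on some load range. Hence*

$$\lim_{f_0\downarrow0}K^*(f_0)=\kappa\,\frac{\bar u^2}{\bar f}.$$

*The controllers in items 2 and 3 are passive with $E_0=0$.*

*Proof.* Normalize $\bar u=\bar f=1$.

For item 1, let a controller have stiffness $K>\kappa$, and take $n$ and $\delta$ from Lemma 3. For small $\varepsilon$, let $\mathcal V$ be the $\varepsilon^3$-neighborhood of the equilibrium for the load $\varepsilon^2Kx^*(0)$. From any time $T$ at which the state is in $\mathcal V$, apply $f(T+\varepsilon t)=\ddot x^*(t)$ for $0\le t\le t_n$.

Rotor drag opposes $\omega$, so $\omega=O(\varepsilon)$ on this interval. Uniformly in the motor input,

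$$v(T+\varepsilon t)=\varepsilon\dot x^*(t)+O(\varepsilon^3),\qquad x(T+\varepsilon t)=\varepsilon^2x^*(t)+O(\varepsilon^3).$$

Also, $\omega(T+\varepsilon t)/\varepsilon$ is within $O(\varepsilon^2)$ of a function admissible in Lemma 3. For small $\varepsilon$ we have $|Kx|\le f_0$, so

$$\dot D=\tfrac{d}{dt}\big(\tfrac12v^2\big)+\big(\phi(\omega)-Kx\big)v.$$

At the times $T+\varepsilon t_j$, the kinetic energy is $O(\varepsilon^6)$. Thus, for some $j\le n$,

$$D(T+\varepsilon t_j)-D(T)\le-\delta\varepsilon^4+O(\varepsilon^5).$$

Fixing a small $\varepsilon$, Lemma 2 excludes passivity.

For items 2 and 3, choose $F_0$ with $F_0(x)=Kx$ for $|Kx|\le f_1$, where $f_1>f_0$. For a small $\eta>0$, use (8) and prescribe

$$\omega=\operatorname{sat}_\Omega z+\eta\tanh v,\qquad a=1+(\Omega+\eta)^2,\qquad\rho=1-k(\Omega+\eta)^2-\eta a.\tag{11}$$

Then $|\dot v|\le a$. The input $u=\dot\omega+k\phi(\omega)$ satisfies $|u|\le\rho+\eta a+k(\Omega+\eta)^2=1$, so this speed is exactly reproducible.

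The closed loop in $(x,v,z)$ is a differential inclusion with compact convex values and linear growth. It is measurable in time and upper semicontinuous in the state. Solutions therefore exist globally from every state [15], and those starting at zero form a controller.

Assume that Lemma 4 applies, and apply it to the motion continued after time $T$ by braking at rate $a$. The braking phase absorbs at most $\Omega^2|y-x|$, while the kinetic energy at $T$ is $a|y-x|$. Using (1) for the term $\eta\tanh v$, we obtain

$$E(T)\ge U_0(y(T))+|y(T)-x(T)|+\frac{\eta^2}2\int_0^T|v|\tanh^2v\,dt.\tag{12}$$

This proves passivity with $E_0=0$.

Now let $f$ eventually equal $g$, with $|g|\le f_0\le1$. Then $E-gx$ is eventually constant, and $U_0(y)-gy$ is bounded below. The integral in (12) is therefore bounded. Since $v$ is Lipschitz, $v\to0$. Since $\dot v$ is eventually Lipschitz, Barbalat's lemma gives $\dot v\to0$. Hence $\phi(\omega)\to g$ and $z\to\phi^{-1}(g)$.

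The difference $r-z$ is uniformly continuous. If it did not tend to zero, $z$ would move at rate $\rho$ on arbitrarily late intervals of a fixed length, contradicting its convergence. Thus $F_0(y)\to g$ and $x\to g/K$.

It remains to verify the hypotheses of Lemma 4. For item 2, take $F_0=\operatorname{sat}_{f_1}(Kx)$ and $\Omega=w$. As $f_1\downarrow f_0$ and $\eta\downarrow0$, we have $\rho^2/a\to(1-kf_0)^2/(1+f_0)$. Condition (i) then holds for every smaller $K$.

For item 3, fix $K<K'<\kappa$ and write $\gamma=\gamma(K')$. For $X>0$, define $F_0(0):=0$ and

$$F_0'(x):=\max\Big\{0,\ K-\frac\gamma2\log^+\frac{|x|}X\Big\}.$$

Consider an interval $I$ with length $\ell$, midpoint $c$, and $R:=\max_I|x|$. The trapezoidal error in the definition of $\Delta$ equals

$$\int_I(c-x)\big(F_0'(x)-F_0'(R)\big)dx\le\frac{\gamma\ell}4\int_I\log\frac R{|x|}\,dx\le\frac\gamma2\ell^2.$$

Hence $\Delta\le\gamma/2$. Since $w^2$ is proportional to $X$, we have $a/\rho^2\to1$ as $X,\eta\to0$. Condition (ii) therefore holds for small $X$ and $\eta$, with $f_1=KX$. ∎

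**Remark 1 (Interpretation of Theorem 1).** In a short time $t$, the environment can move the mass by about $\bar ft^2$. A stopped rotor can build a thrust of about $\bar u^2t^2$ in the same time. Their ratio is a stiffness that does not depend on $t$, so the obstruction persists for arbitrarily small oscillations about zero thrust. An energy tank cannot remove it, because the environment can return to its starting point with arbitrarily little dissipation. The controller of item 3 is passive for all $|f|\le\bar f$, but its spring softens outside a linear range that shrinks as $K$ approaches the limit.

## IV. Consequences for Motor Voltage and Interaction Control

### A. Voltage-limited motors

For a DC motor with nonzero inductance, the voltage determines $\ddot\omega$ [13]. Eliminating the current and adding a viscous damping $b\ge0$ on the mass gives

$$\dot x=v,\qquad\dot v=f-bv-\phi(\omega),\qquad\ddot\omega=\nu-\psi(\omega,\dot\omega),\qquad|\nu|\le\bar\nu.\tag{13}$$

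Here $\nu$ is the normalized voltage. The continuous function $\psi$, with $\psi(0,0)=0$, collects resistance, back-emf, friction, and rotor drag. Fix $\omega_0\in(0,\sqrt{\bar f}\,]$ such that $|\psi|\le\bar\nu/2$ whenever $|\omega|,|\dot\omega|\le\omega_0$.

The definitions of Section II and the proof of Lemma 2 apply unchanged to (13). Denote the resulting stiffness limit by $K_V^*(b,f_0)$.

**Theorem 2 (Passive stiffness under bounded voltage).** *For system (13), the following statements hold.*

1. ***No damping.*** *For every $f_0\in(0,\bar f]$, $K_V^*(0,f_0)=0$.*
2. ***Small damping.*** *For each fixed $f_0\in(0,\omega_0^2)$ and all sufficiently small $b>0$,*

$$\frac1{80}\Big(\frac{b^2\bar\nu^2}{\bar f}\Big)^{1/3}\le K_V^*(b,f_0)\le3\Big(\frac{b^2\bar\nu^2}{\bar f}\Big)^{1/3}.$$

*Proof.* For the upper bounds, let $b\le1$ and let a passive controller have stiffness $K$. From any state within $\tau^7$ of the origin, apply $\bar f$ for a time $\tau$ and then $-\bar f$ for a time $\tau$. Measure $t$ from the start of this stroke. As $\tau\to0$, uniformly in $b$ and in the voltage,

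$$|\omega(t)|\le(1+o(1))\frac{\bar\nu t^2}2+O(\tau^7),\qquad v(t)=\bar f\tau\Lambda(t/\tau)+O(b\tau^2+\tau^5).$$

The final position is $d=(1+o(1))\bar f\tau^2$, and the final kinetic energy is $o(b\tau^3+\tau^6)$. Since $\int\Lambda^2=2/3$ and $\int t^4\Lambda=31/15$, the supplied work is at most

$$(1+o(1))\Big(\tfrac23b\bar f^2\tau^3+\tfrac{31}{60}\bar\nu^2\bar f\tau^6\Big).$$

Meanwhile $U$ increases by at least $\frac d2\min\{Kd,f_0\}-O(\tau^7)$. By Lemma 2, this increase cannot exceed the bound on the work. For small $\tau$, the minimum must therefore be $Kd$, and

$$K\le(1+o(1))\Big(\frac{4b}{3\tau}+\frac{31\bar\nu^2\tau^2}{30\bar f}\Big).$$

For $b=0$, letting $\tau\to0$ proves item 1. For $b>0$, the choice $\tau=(b\bar f/\bar\nu^2)^{1/3}$ gives the coefficient $71/30+o(1)<3$.

For the lower bound, let $K=\frac1{80}(b^2\bar\nu^2/\bar f)^{1/3}$ and $a:=4\bar f$. For $v\ne0$, put $\chi:=ax/(v|v|)$. Define

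$$Z(x,v):=\begin{cases}\sqrt{K/a}\;v\,(1+\chi)/2,&v\ne0\text{ and }-(1+\sqrt2)^2\le\chi\le1,\\[2pt]\phi^{-1}(Kx),&\text{otherwise.}\end{cases}$$

On this interval of $\chi$ we have $(1+\chi)/2\ge\phi^{-1}(\chi)$, with equality at both ends. Thus $Z$ is continuous, and it is locally Lipschitz away from the origin. Moreover,

$$(\phi(Z)-Kx)\,v\ge0,\qquad|\phi(Z)-Kx|=O(v^2).\tag{14}$$

In the first region, $\dot Z=\frac12\sqrt{K/a}\,\big(a\operatorname{sign}v+(1-\chi)\dot v\big)$ and $|Z|\le(1+\sqrt2)\sqrt{K/a}\,|v|$. In the second region, $|x|\ge v^2/a$. Along any motion with $|\dot v|\le a$, it follows that

$$|\dot Z|\le4\sqrt{Ka},\qquad\Big|\frac d{dt}\phi(Z)\Big|\le20K|v|.\tag{15}$$

These bounds extend across visits to the origin, where $Z$ is continuous and zero.

Let $z:=\operatorname{sat}_{\omega_0}Z(x,v)$, with $z=0$ at negative times, and prescribe

$$\omega(t)=\frac1{T_a}\int_{t-T_a}^tz(s)\,ds,\qquad T_a:=\frac{16\sqrt{Ka}}{\bar\nu}.$$

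The closed loop is a retarded equation with continuous bounded thrust, so its solutions exist and continue globally [16]. Since $|f-\phi(\omega)|\le2\bar f$, we have $b|v|\le2\bar f$ and $|\dot v|\le a$.

By (15), $|\dot\omega|\le4\sqrt{Ka}\le\omega_0$ for small $b$, and $|\ddot\omega|\le8\sqrt{Ka}/T_a=\bar\nu/2$. The required voltage is therefore admissible.

The average $\omega(t)$ equals $z(t')$ for some $t'\in[t-T_a,t]$. Hence (15) gives

$$|\phi(\omega(t))-\phi(z(t))|\le20K\int_{t-T_a}^t|v|\,ds.\tag{16}$$

Let $F_0=\operatorname{sat}_{\omega_0^2}(Kx)$ and $U_0(x)=\int_0^xF_0$. From (14), (16), and Young's convolution inequality,

$$E(T)\ge\tfrac12v(T)^2+U_0(x(T))+(b-20KT_a)\int_0^Tv^2\,dt.$$

Since $20KT_a=640\cdot80^{-3/2}\,b<0.9\,b$, the controller is passive.

If $f$ eventually equals $g$, with $|g|\le f_0$, this inequality gives $v\in L^2$. Barbalat's lemma then gives $v\to0$ and $\dot v\to0$, so $\phi(\omega)\to g$. By (16) and (14), $\phi(z)\to g$ and $F_0(x)\to g$. Therefore $x\to g/K$ and $\dot\omega=(z(t)-z(t-T_a))/T_a\to0$. ∎

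### B. Practical stiffness selection

Table I summarizes the results.

**Table I.** Passive stiffness limits in normalized units.

| Motor bound | Mass damping | Load range | Stiffness limit |
|---|---|---|---|
| Torque | none | $f_0\downarrow0$ | $\kappa\bar u^2/\bar f$ |
| Torque | none | $kf_0<\bar u$ | between $(\bar u-kf_0)^2/(\bar f+f_0)$ and $\kappa\bar u^2/\bar f$ |
| Voltage | none | any | $0$ |
| Voltage | $b\downarrow0$ | fixed $f_0<\omega_0^2$ | of order $(b^2\bar\nu^2/\bar f)^{1/3}$ |

Consider a mass $M$, a thrust coefficient $c_f$, a rotor inertia $J$, a torque bound $\bar\tau_m$, and a contact-force bound $\bar F_e$. In physical units, the limit of Theorem 1 is

$$K_{\mathrm{phys}}\le\kappa\,c_f\Big(\frac{\bar\tau_m}J\Big)^2\frac M{\bar F_e}.$$

As an illustration, take the value $c_f=1.4\times10^{-4}\ \mathrm{N/Hz^2}$ identified in [13]. Assume a rotor acceleration limit of $300\ \mathrm{Hz/s}$ and $\bar F_e/M=1\ \mathrm{m/s^2}$. The limit is then about $16\ \mathrm{N/m}$. Halving the rotor inertia multiplies it by four.

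Theorem 2 can be compared with the sampled-data condition of [4]. For small $K$, the required damping is of order $KT_{\mathrm{eff}}$, with $T_{\mathrm{eff}}=\sqrt{K\bar f}/\bar\nu$. A voltage-limited reversal thus acts like a sampling period that grows with the stiffness being rendered.

## V. Conclusion

We characterized the stiffness that one ideal bidirectional propeller can render passively about zero thrust, over all causal controllers and under bounded external forces. For an undamped mass under a torque bound, the limit for small load ranges is exactly $\kappa\bar u^2/\bar f$. Above it, a repeated sequence of small growing strokes extracts unbounded energy. Below it, a rate-limited reference based on the stopping point is reproducible and passive. Under a voltage bound, positive passive stiffness requires physical damping, and the limit scales as $b^{2/3}$ for small $b$ on a fixed small load range.

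The results are theoretical and rely on a quasi-steady thrust model without inflow effects. Experimental validation, the sharp constant in the voltage law, and stiffness matrices for platforms with several propellers remain open.
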